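# Parallel Repetition for Replicability

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is *replicable* if two runs with the same random string and independent samples usually return the same answer. We determine the cost of solving many statistical tasks replicably at once. For every collection of tasks with finite data and output spaces, we give a formula for the optimal failure probability in which each task is optimized separately. It is exact up to universal constant factors in the failure probability and a factor of three in the sample size. Earlier composition theorems were tight only for worst-case tasks, and only up to polylogarithmic factors.

For hypothesis tests and numerical estimates, the formula becomes a square-root law: $k$ instances at replicability $\rho$ need the same sample size, up to constants, as one instance at replicability $\rho/\sqrt k$. For example, $k\le d$ closeness tests on $d$ points need $\Theta(k^{1/3}d^{2/3})$ samples each. The lower bound in this law holds for all tasks. The upper bound does not: on a simple sampling task, the union bound is optimal up to one logarithm. Finally, we show that the probability of agreeing on all answers decays exponentially, at a rate given by the least error plus information leakage of an ordinary algorithm for one instance.

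## 1 Introduction

Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] made replicability (there called reproducibility) a property of algorithms, and asked how it affects sample complexity. They settled this for one statistical query, up to logarithms: replicability $\rho$ costs a factor $\rho^{-2}$. A study, however, usually reports many findings, and an exact replication must match all of them. A union bound asks each of $k$ findings to have replicability $\rho/k$.

The halfspace learner of [ILPS22] shows that one can do better. It rounds all coordinates of a vector together using foams [KORW12], and so loses only the square root of the dimension. Those foams came from Raz's counterexample to strong parallel repetition [Raz11]. This suggests viewing replication as a game between two laboratories, and asking for the value of the repeated game. We answer that question for arbitrary statistical tasks.

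**Definition 1.1 (Tasks and failure).** A *task* $T$ consists of a finite data space $X$, a finite output space $Y$, and a nonempty set $\Theta$ of *instances* $\theta=(D,G)$. Here $D$ is a distribution on $X$, and $G\subseteq Y$ is the set of correct outputs. The *failure* of an $n$-sample algorithm $\mathcal A$ is
$$\sup_{(D,G)\in\Theta}\Big(1-\Pr_{S,S'\sim D^n,\;r}\big[\mathcal A(S;r)=\mathcal A(S';r)\in G\big]\Big).$$
We write $\rho_n(T)$ for the least possible failure, and $N(T,\rho)=\min\{n:\rho_n(T)\le\rho\}$.

The *product* $T_1\times\dots\times T_k$ has instances $(D_1\otimes\dots\otimes D_k,\;G_1\times\dots\times G_k)$. So an algorithm receives $n$ examples for each task and must answer all of the tasks. We write $T^k$ for $k$ copies of $T$.

We note three features of this definition.

**Correctness.** Failure $\rho$ bounds both non-replicability and error by $\rho$. To require replicability on every distribution, as in [ILPS22], include $(D,Y)$ in $\Theta$ for all $D$. Appendix A allows error to count for less than disagreement.

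**Shared data.** Our lower bounds use independent data for different tasks. The algorithms behind Theorems 1.3 and 1.4 work for any joint distribution with marginals $D_i$. In particular, all tasks may use the same sample.

**Uniformity.** No constant below depends on $k$, $n$, $|X|$ or $|Y|$. Unequal sample sizes are covered by treating a block of examples as one example.

### 1.1 Our Main Results

#### 1.1.1 The Price of a Task

For $h:X^n\to[0,\infty)$, let $m_\theta(h)$ and $s_\theta(h)$ be the mean and standard deviation of $h(S)$ under $S\sim D^n$. A *weighting* is a family $g=(g_y)_{y\in Y}$ of such functions whose mass $M_\theta(g)=\sum_y m_\theta(g_y)$ is positive for every instance. The output probabilities of a randomized algorithm are one example.

**Definition 1.2 (Price).** For a level $a\in[0,1]$, let
$$J_a(y,h;\theta)=\begin{cases}\sqrt{a^2m_\theta(h)^2+s_\theta(h)^2}&y\in G,\\[2pt] \sqrt{m_\theta(h)^2+s_\theta(h)^2}&y\notin G,\end{cases}
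\qquad R_a(g)=\sup_\theta\frac{\sum_yJ_a(y,g_y;\theta)}{M_\theta(g)}.$$
Put $\Phi_n(T,a)=\inf_gR_a(g)$. The *price* of $T$ at level $a$ is $\kappa_n(T,a)=\Phi_n(T,a)-a$.

A correct output whose weight has relative fluctuation $t$ is charged $\sqrt{a^2+t^2}-a$ per unit of mass. The charge is quadratic for $t\ll a$ and linear for $t\gg a$. Our main theorem says that failure about $a$ is achievable exactly when the prices at level $a$ add up to at most $a$.

**Theorem 1.3 (Main theorem).** For tasks $T_1,\dots,T_k$, let
$$\Lambda_n=\inf\Big\{a\in(0,\tfrac12]:\ \sum_{i=1}^k\kappa_n(T_i,a)\le a\Big\},$$
with $\Lambda_n=\frac12$ if the set is empty. Then
$$\tfrac14\,\Lambda_{3n}\ \le\ \rho_n(T_1\times\dots\times T_k)\ \le\ 32\,\Lambda_n .$$

The algorithm in Section 3 weights the outputs of each task separately, multiplies the weights, and takes one correlated sample. The theorem says that no other way of coordinating the tasks improves on this by more than constants.

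The lower bound, in Section 4, rests on the exact inequality
$$\Phi_n(T_1\times T_2,a)\ \ge\ \Phi_n\big(T_2,\Phi_n(T_1,a)\big).$$
The instability already forced by $T_1$ becomes the level at which $T_2$ is priced. No constant is lost, so the inequality can be applied $k$ times.

#### 1.1.2 A Square-Root Law and Its Limits

Call a task *$L$-bounded* if every instance has $|G|\le L$ or $G=Y$. Hypothesis tests and exact recovery problems are $1$-bounded. Estimating a real parameter to within $\alpha$ on a grid of spacing $\alpha$ is $3$-bounded.

**Theorem 1.4 (Corollary 4.3, Theorem 5.1 and Corollary 5.3, Restated).** For all tasks,
$$\rho_n(T_1\times\dots\times T_k)\ge\frac1{30}\min\Big\{1,\Big(\sum_i\rho_{3n}(T_i)^2\Big)^{1/2}\Big\}.$$
For $L$-bounded tasks,
$$\rho_{7n}(T_1\times\dots\times T_k)\le O(L^2)\Big(\sum_i\rho_n(T_i)^2\Big)^{1/2}.$$
For fixed $L$ and all sufficiently small $\rho$, every $L$-bounded task satisfies $N(T^k,\rho)=\Theta\big(N(T,\rho/\sqrt k)\big)$.

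So any tight bound for one replicable test gives a tight bound for many. One might expect the same upper bound for all tasks, by analogy with advanced composition in differential privacy [DRV10]. This is false.

**Theorem 1.5 (Theorem 7.1, Restated).** For arbitrarily small $\epsilon$ there are a task $U$ and a sample size $n$ with the following properties. The task requires replicability on all distributions, and $\rho_n(U)=O(\epsilon)$. Yet for every constant $C$ and all $k\le\epsilon^{-2}$,
$$\rho_{Cn}(U^k)=\Omega\big(\min\{1,\ k\epsilon/\log(1/\epsilon)\}\big).$$

The replicability of the individual tasks therefore does not determine that of their product. This is why Theorem 1.3 needs a finer invariant.

#### 1.1.3 Agreement and Information

Let $\iota_n(T)$ be the infimum, over ordinary randomized $n$-sample algorithms $\mathcal B$, of
$$\sup_{(D,G)}\big(\Pr[\mathcal B(S)\notin G]+I(S;\mathcal B(S))\big),$$
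where mutual information is measured in nats.

**Theorem 1.6 (Corollary 6.4, Restated).** For all tasks,
$$\tfrac14\prod_i\big(1-\iota_n(T_i)\big)^4\ \le\ 1-\rho_n(T_1\times\dots\times T_k)\ \le\ \exp\Big(-\tfrac1{400}\sum_i\iota_{3n}(T_i)\Big).$$

For large $k$, two laboratories can thus agree on $k$ correct answers with constant probability exactly when one instance can be solved with error and leakage $O(1/k)$, up to a factor of three in the sample size.

**Related Work.** Karbasi, Velegkas, Yang and Zhou [KVYZ23] answer $k$ statistical queries replicably with nearly linear dependence on $k$. Hopkins, Impagliazzo, Kane, Liu and Ye [HIK+24] relate replicable mean estimation to tilings, and obtain nearly matching bounds for $k$ coins. Bun et al. [BGH+23] asked for a general composition theorem.

The closest work is that of Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE+26]. They show that $\widetilde O(\sum_in_i/\rho^2)$ samples suffice when task $i$ has a constant-replicable algorithm with $n_i$ samples and small error. This is nearly optimal in the worst case, but it can be polynomially too large for given tasks (Corollary 5.4). They also prove a quadratic lower bound for tasks that arrive one at a time. Appendix A gives the exact value of the online problem for any fixed sequence of tasks.

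Bounds for individual replicable tests appear in [AAC+25, DGK+25]. An information bound for replicable algorithms is used in [DPI26] to prove lower bounds for particular problems.

Several of our tools come from elsewhere.

- Correlated sampling from a product distribution is the strategy of Raz [Raz11] and Barak et al. [BHH+08]. Its use for replicability goes back to [GKM21, BGH+23].
- The induction in Section 4 is modeled on Bobkov's tensorization of isoperimetric inequalities [Bob97, BH97].
- Dinur and Steurer [DS14] prove a $\sqrt k$ lower bound for few repetitions of projection games, which is the analogue of Corollary 4.3. Theorem 6.1 adapts their multiplicative relaxation.

The main new contribution is the price, together with the matching bounds it gives for every collection of tasks.

**Open Questions and Future Work.** Our results concern sample complexity, and Algorithm 1 as written takes time exponential in $k$. We also fix the number of examples per task in advance. Is there a similar formula when an algorithm may divide a total budget among the tasks adaptively? Can the factor of three in Theorem 1.3 be removed?

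## 2 Prices

This section collects basic facts and relates the price at level $0$ to the failure of a single task.

For fixed $G$, the failure of an algorithm is continuous in $D$. So replacing $\Theta$ by its closure does not change $\rho_n$. We do this throughout, including in Definition 1.2, so that $\Theta$ is compact. A *cell* is a pair $(y,h)$ with $y\in Y$ and $h:X^n\to[0,\infty)$.

**Lemma 2.1.**

1. Merging cells $(y,h)$ and $(y,h')$ into $(y,h+h')$ preserves total mass and does not increase total $J_a$.
2. $a\le\Phi_n(T,a)\le1$, and $\kappa_n(T,a)$ is nonincreasing in $a$.
3. $\Phi_n(T,a)^2\ge a^2+(1-a^2)\,\Phi_n(T,0)^2$.

*Proof.* Part 1 holds because $J_a(y,\cdot\,;\theta)$ is a seminorm.

For part 2, write $m=m_\theta(h)$. The quantity $J_a-am$ is nonnegative and nonincreasing in $a$. A constant weighting has $R_a\le1$.

For part 3, both cases of the definition satisfy $J_a^2\ge a^2m^2+(1-a^2)J_0^2$. Take square roots and sum over $y$, using the triangle inequality in $\mathbb R^2$. ∎

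**Lemma 2.2 (Hard priors).** Let $\mathcal F$ be a family of continuous real functions on $\Theta$. Suppose no finite nonnegative combination of them is strictly positive everywhere. Then some probability measure $\pi$ on $\Theta$ has $\mathbb E_\pi f\le0$ for all $f\in\mathcal F$.

*Proof.* The convex cone generated by $\mathcal F$ is disjoint from the open convex cone of strictly positive functions. By Hahn–Banach, a nonzero continuous functional is nonpositive on the first cone and nonnegative on the second. By the Riesz representation theorem, it is a positive multiple of a probability measure. ∎

We use the standard correlated sampler [KT02, Hol09]. The random string $r$ lists independent uniform pairs $(y_t,u_t)\in Y\times[0,1]$. For a distribution $p$ on $Y$, let $\mathtt{CS}(p;r)$ be the first $y_t$ with $u_t<p(y_t)$. This output has law $p$. Considering the first pair accepted by either $p$ or $q$ gives
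$$\Pr_r[\mathtt{CS}(p;r)=\mathtt{CS}(q;r)=y]\ge\frac{\min\{p(y),q(y)\}}{1+\mathrm{TV}(p,q)}.\tag{1}$$
In particular, the two outputs differ with probability at most $2\,\mathrm{TV}(p,q)$.

Now consider an algorithm that returns $\mathtt{CS}(p_S;r)$, and let $m$ be any distribution on $Y$. Comparing both runs with $\mathtt{CS}(m;r)$ shows that the failure on $(D,G)$ is at most
$$4\,\mathbb E_S\,\mathrm{TV}(p_S,m)+m(Y\setminus G).\tag{2}$$
Finally, for nonnegative vectors $u$ and $u'\neq0$, the triangle inequality gives
$$\mathrm{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1/\|u'\|_1.\tag{3}$$
When $u=0$, we take $u/\|u\|_1$ to be any fixed distribution, and (3) still holds.

**Lemma 2.3 (One task).** $\rho_n(T)\le5\,\Phi_n(T,0)$ and $\Phi_{3n}(T,0)\le4\,\rho_n(T)$.

*Proof.* **From weightings to algorithms:** Given $g$, let $p_S$ be proportional to $(g_y(S))_y$. Fix $\theta$ and rescale $g$ so that $M_\theta(g)=1$. This does not change $p_S$. Put $m(y)=m_\theta(g_y)$. By (3), $\mathbb E\,\mathrm{TV}(p_S,m)\le\sum_ys_\theta(g_y)$. Both this sum and $m(Y\setminus G)$ are at most $R_0(g)$. Now apply (2).

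**From algorithms to weightings:** Let $\mathcal A$ have failure $\rho$. Since $\Phi\le1$, we may assume $\rho\le\frac14$. Split $3n$ examples into three blocks. Let $g_y$ be the probability over $r$ that $\mathcal A(\cdot\,;r)$ returns $y$ on at least two blocks.

Fix $\theta$, $r$ and $y$, and put $q=\Pr_S[\mathcal A(S;r)=y]$. The indicator of that event has mean $3q^2-2q^3\in[q^2,3q^2]$. Its variance is
$$q^2(1-q)^2(3-2q)(1+2q)\le4q^2(1-q)^2.$$
Standard deviation is convex, so averaging over $r$ gives
$$\sum_ys_\theta(g_y)\le2\Pr[\text{two runs differ}],\qquad\sum_{y\notin G}m_\theta(g_y)\le3\Pr[\text{two runs agree on a wrong output}].$$
Also $M_\theta(g)\ge1-\rho$. Hence $R_0(g)\le3\rho/(1-\rho)\le4\rho$. ∎

## 3 Composing Tasks

In this section we prove the upper bound of Theorem 1.3.

> **Algorithm 1:** $\mathtt{rCompose}(S_1,\dots,S_k;r)$
>
> Parameters: a weighting $g^i$ for each task $T_i$.
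>
> 1. For each $i$, let $p_i$ be the distribution on $Y_i$ proportional to $(g^i_y(S_i))_y$.
> 2. Return $\mathtt{CS}(p_1\otimes\dots\otimes p_k;\,r)$.

**Theorem 3.1.** Let $0<a\le\frac12$ and $\sum_i\kappa_n(T_i,a)\le a$. For suitable weightings, Algorithm 1 has failure at most $32a$. This holds for every joint law of $(S_1,\dots,S_k)$ with marginals $S_i\sim D_i^n$.

*Proof.* Choose weightings so that the numbers $c_i=R_a(g^i)-a$ sum to at most $1.01a$. Fix instances $\theta_i$, and rescale each $g^i$ to have mass one. Let $m_i(y)=m_{\theta_i}(g^i_y)$ and $m=\bigotimes_im_i$. We bound the two terms of (2).

**Correctness:** A wrong output $y$ of task $i$ has $J_a-am_i(y)\ge m_i(y)/2$. Therefore $m_i(Y_i\setminus G_i)\le2c_i$, and $m$ gives mass at most $2.02a$ to wrong tuples.

**Replicability:** Outputs with $m_i(y)=0$ have weight zero almost surely, and we ignore them. Define
$$\xi_i(y)=\frac{g^i_y(S_i)}{m_i(y)}-1,\qquad\psi(t)=\sqrt{a^2+t^2}-a,\qquad\Psi=\sum_i\mathbb E_{y\sim m_i}\psi(\xi_i(y)).$$
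Since $\psi(t)$ is concave as a function of $t^2$, Jensen's inequality gives
$$m_i(y)\,\mathbb E_{S_i}\psi(\xi_i(y))\le J_a(y,g^i_y;\theta_i)-am_i(y).$$
Hence $\mathbb E\Psi\le1.01a$. We also have $\min\{t^2/a,|t|\}\le\frac52\psi(t)$.

Now fix the samples. We treat large and small fluctuations separately. Let $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le a\}$, and let $p_i'$ be proportional to $m_i(1+\xi_i')$. This last vector has total mass at least $\frac12$. By (3),
$$\mathrm{TV}\Big(\bigotimes_ip_i,\bigotimes_ip_i'\Big)\le\sum_i\mathrm{TV}(p_i,p_i')\le2\sum_i\mathbb E_{m_i}|\xi_i-\xi_i'|\le5\Psi.$$
For the small fluctuations,
$$\mathrm{KL}(p_i'\|m_i)\le\chi^2(p_i'\|m_i)=\frac{\mathrm{Var}_{m_i}\xi_i'}{(1+\mathbb E_{m_i}\xi_i')^2}\le4\,\mathbb E_{m_i}(\xi_i')^2.$$
These bounds sum to at most $10a\Psi$. Pinsker's inequality then gives $\mathrm{TV}(\bigotimes_ip_i',m)\le\sqrt{5a\Psi}$.

Taking expectations over the samples,
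$$\mathbb E\,\mathrm{TV}\Big(\bigotimes_ip_i,\;m\Big)\le5.05a+\sqrt{5.05}\,a\le7.3a.$$
By (2), the failure is at most $4\cdot7.3a+2.02a\le32a$. ∎

## 4 The Direct Sum Theorem

We now show that Algorithm 1 is optimal. The idea is to remove one task at a time, by averaging over a hard prior for it.

**Lemma 4.1 (Tensorization).** For all tasks $T_1,T_2$ and all $a\in[0,1]$,
$$\Phi_n(T_1\times T_2,a)\ge\Phi_n\big(T_2,\Phi_n(T_1,a)\big).$$

*Proof.* Put $b=\Phi_n(T_1,a)$.

**A hard prior:** Consider the functions $\theta_1\mapsto b\,m_{\theta_1}(h)-J_a(y_1,h;\theta_1)$, over all cells $(y_1,h)$ of $T_1$. Suppose a nonnegative combination of them were positive everywhere. By Lemma 2.1(1) and compactness, merging its cells would give a weighting with $R_a<b$, which is impossible. So Lemma 2.2 gives a prior $\pi$ such that
$$\mathbb E_{\theta_1\sim\pi}J_a(y_1,h;\theta_1)\ge b\,\mathbb E_{\theta_1\sim\pi}m_{\theta_1}(h)\quad\text{for every cell }(y_1,h).\tag{4}$$

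**Averaging out $T_1$:** Let $f$ be a weighting for $T_1\times T_2$. For $y=(y_1,y_2)$, define
$$\bar f_y(S_2)=\mathbb E_{\theta_1\sim\pi}\,\mathbb E_{S_1\sim D_1^n}\,f_y(S_1,S_2).$$
We claim that, for every $\theta_2$,
$$\mathbb E_{\theta_1\sim\pi}J_a(y,f_y;\theta_1,\theta_2)\ge J_b(y_2,\bar f_y;\theta_2).\tag{5}$$

Fix $\theta_2$ and $y$. The function $h(S_1)=\mathbb E_{S_2}f_y(S_1,S_2)$ does not depend on $\theta_1$. Let $\sigma(\theta_1)$ be the standard deviation over $S_2$ of $\mathbb E_{S_1}f_y(S_1,S_2)$. After centering, these two conditional expectations are projections of $f_y$ onto orthogonal subspaces. Therefore
$$\mathrm{Var}(f_y)\ge s_{\theta_1}(h)^2+\sigma(\theta_1)^2.$$
Write $\bar m=m_{\theta_2}(\bar f_y)$ and $\bar s=s_{\theta_2}(\bar f_y)$. Then $\bar m=\mathbb E_\pi m_{\theta_1}(h)$, and convexity gives $\bar s\le\mathbb E_\pi\sigma(\theta_1)$.

Suppose first that $y_2\in G_2$. Then $y$ is correct exactly when $y_1$ is. So the left side of (5) is at least
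$$\mathbb E_\pi\sqrt{J_a(y_1,h;\theta_1)^2+\sigma(\theta_1)^2}\ \ge\ \sqrt{\big(\mathbb E_\pi J_a(y_1,h;\theta_1)\big)^2+\bar s^2}\ \ge\ \sqrt{b^2\bar m^2+\bar s^2}.$$
The first step is convexity of the Euclidean norm, and the second is (4).

Suppose instead that $y_2\notin G_2$. Then $y$ is wrong for every $\theta_1$. So the left side of (5) is at least
$$\mathbb E_\pi\sqrt{m_{\theta_1}(h)^2+\sigma(\theta_1)^2}\ge\sqrt{\bar m^2+\bar s^2}.$$
This proves (5) in both cases.

**A weighting for $T_2$:** Set $g_{y_2}=\sum_{y_1}\bar f_{(y_1,y_2)}$. Its mass is $M_{\theta_2}(g)=\mathbb E_\pi M_{\theta_1,\theta_2}(f)>0$. Summing (5) over $y$ and using Lemma 2.1(1),
$$\sum_{y_2}J_b(y_2,g_{y_2};\theta_2)\le\mathbb E_\pi\sum_yJ_a(y,f_y;\theta_1,\theta_2)\le R_a(f)\,M_{\theta_2}(g).$$
Thus $\Phi_n(T_2,b)\le R_a(f)$ for every $f$. ∎

**Theorem 4.2 (Direct sum).** If $4\rho_n(T_1\times\dots\times T_k)\le a\le1$, then $\sum_i\kappa_{3n}(T_i,a)\le a$.

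*Proof.* Let $a_0=0$ and $a_i=\Phi_{3n}(T_1\times\dots\times T_i,\,0)$. By Lemma 4.1,
$$a_i\ge\Phi_{3n}(T_i,a_{i-1})=a_{i-1}+\kappa_{3n}(T_i,a_{i-1}).\tag{6}$$
So the $a_i$ are nondecreasing. Lemma 2.3, applied to the whole product, gives $a_k\le a$. Prices are nonincreasing in the level, so $a_i-a_{i-1}\ge\kappa_{3n}(T_i,a)$. Sum over $i$. ∎

*Proof of Theorem 1.3.* Let $\rho=\rho_n(T_1\times\dots\times T_k)$. If $\rho\le\frac18$, Theorem 4.2 gives $\Lambda_{3n}\le4\rho$. Otherwise the same bound follows from $\Lambda_{3n}\le\frac12$. The upper bound follows from Theorem 3.1, and is trivial when the set defining $\Lambda_n$ is empty. ∎

**Corollary 4.3.** For all tasks, $\rho_n(T_1\times\dots\times T_k)\ge\frac1{30}\min\{1,(\sum_i\rho_{3n}(T_i)^2)^{1/2}\}$.

*Proof.* Let $h_i=\Phi_{3n}(T_i,0)$, so that $h_i\ge\rho_{3n}(T_i)/5$ by Lemma 2.3. By (6) and Lemma 2.1(3), we have $1-a_i^2\le(1-a_{i-1}^2)(1-h_i^2)$. Hence
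$$a_k^2\ge1-e^{-\sum_ih_i^2}\ge\frac{1-1/e}{25}\,\min\Big\{1,\sum_i\rho_{3n}(T_i)^2\Big\}.$$
Finally, $\rho_n(T_1\times\dots\times T_k)\ge a_k/4$. ∎

## 5 Tests and Estimates

For $L$-bounded tasks, a constant number of repetitions removes the large fluctuations that the price charges linearly.

**Theorem 5.1 (Square-root law).** If $T_1,\dots,T_k$ are $L$-bounded, then
$$\rho_{7n}(T_1\times\dots\times T_k)\le O(L^2)\Big(\sum_i\rho_n(T_i)^2\Big)^{1/2}.$$

> **Algorithm 2:** $\mathtt{SmoothWeights}^{\mathcal A}(S_1,\dots,S_7)$
>
> Parameters: $\tau=1/(4L)$ and a fixed output $y_0$.
>
> 1. For each $y$ and $j$, let $p_y(S_j)=\Pr_r[\mathcal A(S_j;r)=y]$.
> 2. Let $z_y$ be the median of $p_y(S_1),\dots,p_y(S_7)$.
> 3. Give each $y$ the weight $(z_y-\tau)_+^2$.
> 4. Give $y_0$ the additional *default* weight $(2\tau-\max_yz_y)_+^2$.

**Lemma 5.2.** There is $K=O(L^4)$ with the following property. If $T$ is $L$-bounded and $\mathcal A$ has failure at most $\rho\le1/(40L)$, then Algorithm 2 defines a weighting $g$ with
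$$R_a(g)-a\le K\rho^2/a\qquad\text{for all }a\in(0,1].$$

*Proof.* Fix an instance, and let $\bar p=\mathbb E_S\,p(S)$. Then $\bar p(G)\ge1-\rho$. By convexity,
$$\mathbb E\,\mathrm{TV}(p(S),\bar p)\le\mathbb E\,\mathrm{TV}(p(S),p(S'))\le\rho.$$

Let $\Delta$ be the median of the seven numbers $\Delta_j=\mathrm{TV}(p(S_j),\bar p)$. For each $y$, at least four of the values $p_y(S_j)$ are within $\Delta$ of $\bar p_y$, so $|z_y-\bar p_y|\le\Delta$. Also, $\Delta^4$ is at most the sum of all products of four distinct $\Delta_j$. By independence,
$$\mathbb E\Delta^4\le35\rho^4\le\delta^4,\qquad\text{where }\delta=\tfrac52\rho\le\tau/4.$$

By Lemma 2.1(1), we may treat the default weight as a separate cell. Every cell has the form $h=(b+e)^2$, where $b\ge0$ is the value of $\sqrt h$ at $z=\bar p$, and $|e|\le\Delta$. Its mean $m$ is at least $(b-\delta)_+^2$. Its standard deviation $s$ is at most $2b\delta+\delta^2$. We also always have $J_a\le(\mathbb Eh^2)^{1/2}$.

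**Heavy cells:** These are the default cell and the at most $8L$ cells with $\bar p_y>\tau/2$.

If $b\le2\delta$, then $J_a\le(b+\delta)^2\le9\delta^2$.

If $b>2\delta$, then the label of the cell is correct. For an ordinary cell, this holds because $\bar p_y>\tau>\rho$. For the default cell, $\max_y\bar p_y<1/(2L)$, which forces $|G|>L$ and hence $G=Y$. Since $m\ge b^2/4$ and $s\le\frac52b\delta$,
$$J_a-am\le\frac{s^2}{2am}\le\frac{13\delta^2}{a}.$$
So the heavy cells contribute $O(L\rho^2/a)$ to the sum of $J_a-am$.

**Light cells:** For $\bar p_y\le\tau/2$, put $q_y=\Pr[p_y(S)>\tau]$. Summing over these $y$,
$$\frac\tau2\sum_yq_y\le\mathbb E\,\mathrm{TV}(p(S),\bar p)\le\rho.$$
The weight of $y$ is at most $1$, and is nonzero with probability at most $35q_y^4$. So the light cells contribute at most $6\sum_yq_y^2\le24\rho^2/\tau^2$.

**Mass:** Either some $\bar p_y$ is at least $3\tau/2$, or none is. In both cases some cell has $b\ge\tau/2$. The total mass is therefore at least $\tau^2/16$. Dividing the two contributions by this mass proves the lemma. ∎

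*Proof of Theorem 5.1.* Take $K\ge1600L^2$. Then $\kappa_{7n}(T_i,a)\le K\rho_n(T_i)^2/a$ for every $i$. This is Lemma 5.2 when $\rho_n(T_i)\le1/(40L)$, and follows from $\kappa\le1$ otherwise. Hence $\Lambda_{7n}\le(K\sum_i\rho_n(T_i)^2)^{1/2}$. Apply Theorem 1.3. ∎

**Corollary 5.3.** For each $L$ there is $c_L>0$ such that, for every $L$-bounded task, every $k$ and every $0<\rho\le c_L$,
$$N(T^k,\rho)=\Theta_L\big(N(T,\rho/\sqrt k)\big).$$

*Proof.* Corollary 4.3 and Theorem 5.1 give
$$\tfrac13N\big(T,30\rho/\sqrt k\big)\le N(T^k,\rho)\le7N\big(T,\rho/(CL^2\sqrt k)\big)$$
for a universal constant $C$. It remains to show that a failure bound $0<\eta\le1/(80K)$ can be halved using $O_L(1)$ times as many examples.

Take the weighting of Lemma 5.2, normalized to mass one at a given instance. The bound at $a=\frac12$ shows that wrong outputs have mass at most $4K\eta^2$. The bound at $a=\eta$ shows that the standard deviations sum to at most $(K+1)\eta$.

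Now average the weighting over $t$ independent blocks. This keeps the means and divides the standard deviations by $\sqrt t$. By Lemma 2.3, we get an algorithm with failure at most
$$5\big((K+1)\eta/\sqrt t+4K\eta^2\big).$$
This is at most $\eta/2$ for a suitable $t=O(K^2)$. ∎

We give two applications. The *$\tau$-coin task* asks whether a coin has bias at least $\frac12+\tau$ or at most $\frac12-\tau$. *Closeness testing* asks whether two distributions on $d$ points are equal or $\alpha$-far in total variation. In both tasks, replicability is also required when neither case holds.

**Corollary 5.4.** Let $\rho$ be at most a sufficiently small constant.

1. Solving coin tasks with parameters $\tau_1,\dots,\tau_k<\frac14$ takes $\Theta(\rho^{-2}\sum_i\tau_i^{-2})$ flips per coin.
2. For $\alpha<\frac14$, solving $k$ closeness tests takes
$$O\!\left(\frac{k^{1/3}d^{2/3}}{\alpha^{4/3}\rho^{2/3}}+\frac{\sqrt{kd}}{\alpha^2\rho}+\frac{k}{\alpha^2\rho^2}\right)$$
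examples per distribution. This is optimal up to a polylogarithmic factor in the middle term.

*Proof.* For one coin, $\rho_n=\Theta(\min\{1,1/(\tau\sqrt n)\})$. The lower bound is [ILPS22, Lemma 7.2]. For the upper bound, compare the empirical bias with a shared uniform threshold in $[\frac12-\frac\tau2,\frac12+\frac\tau2]$. Part 1 now follows from Corollary 4.3 and Theorem 5.1.

For $k=1$, part 2 is [AAC+25, Theorems 1.5 and 1.8]. Corollary 5.3 replaces $\rho$ by $\rho/\sqrt k$. ∎

For constant $\alpha,\rho$ and $k\le d$, part 2 gives $\Theta(k^{1/3}d^{2/3})$. The composition theorem of [BBE+26] gives $\widetilde O(kd^{2/3})$.

## 6 Agreement and Information

Theorem 1.3 describes the failure until it reaches a constant. We now describe how the probability of success decays after that point, following the method of [DS14]. Define
$$\lambda_n(T)=\sup_g\min_\theta\frac{\sum_{y\in G}m_\theta(g_y)^2}{\sum_y\mathbb E_\theta\,g_y(S)^2},$$
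where $g$ ranges over weightings. We regard $g(S)$ as a vector in $\mathbb R^Y$ with the Euclidean norm.

**Theorem 6.1 (Direct product).** With $\lambda=\prod_i\lambda_n(T_i)$,
$$\lambda^2/4\le1-\rho_n(T_1\times\dots\times T_k)\le\lambda.$$

**Lemma 6.2.** Suppose $\pi_i$ is a prior on pairs $(D_i,G_i)$ such that, for every cell $(y,h)$,
$$\mathbb E_{\pi_i}\big[\mathbf 1\{y\in G_i\}\,m_{\theta_i}(h)^2\big]\le\lambda_i\,\mathbb E_{\pi_i}\mathbb E_{\theta_i}h^2.\tag{7}$$
Then, under $\bigotimes_i\pi_i$, two runs of any $n$-sample algorithm agree on a correct tuple with probability at most $\prod_i\lambda_i$.

*Proof.* Let $\mu_i$ be the law of $S_i$ when $\theta_i\sim\pi_i$. Applying (7) to $|h|$ shows that the operator
$$K_{i,y}:L^2(\mu_i)\to L^2(\pi_i),\qquad h\mapsto\mathbf 1\{y\in G_i\}\,\mathbb E_{\theta_i}h,$$
has squared norm at most $\lambda_i$. Operator norms multiply under tensor products of Hilbert spaces.

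Fix $r$, and let $h_y$ indicate that the output is the tuple $y$. The success probability is
$$\sum_y\Big\|\Big(\bigotimes_iK_{i,y_i}\Big)h_y\Big\|^2\le\prod_i\lambda_i\cdot\sum_y\|h_y\|^2=\prod_i\lambda_i.\qquad∎$$

*Proof of Theorem 6.1.* **Upper bound:** Put $\lambda_i=\lambda_n(T_i)$, and consider the functions $\mathbf 1\{y\in G\}\,m_\theta(h)^2-\lambda_i\mathbb E_\theta h^2$ over all cells. Suppose a nonnegative combination of them is positive everywhere. Absorb its coefficients into the cells, and merge cells with the same label as $(\sum_jh_j^2)^{1/2}$. Merging preserves the second term. By convexity of the Euclidean norm, it does not decrease the first. The resulting weighting contradicts the definition of $\lambda_i$. So Lemma 2.2 gives priors satisfying (7), and Lemma 6.2 applies.

**Lower bound:** Products of weightings show that $\lambda_n(T_1\times\dots\times T_k)\ge\lambda$. So it suffices to turn a weighting $g$, whose ratio is at least $\ell$ on every instance, into an algorithm with success probability at least $\ell^2/4$.

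Return $\mathtt{CS}(p_S;r)$ with $p_S(y)$ proportional to $g_y(S)^2$. Let $Q=\sum_{y\in G}\sqrt{p_S(y)p_{S'}(y)}$. By Cauchy–Schwarz,
$$\ell\,\mathbb E\|g(S)\|^2\le\sum_{y\in G}m_\theta(g_y)^2=\mathbb E\big[\|g(S)\|\,\|g(S')\|\,Q\big]\le\mathbb E\|g(S)\|^2\cdot(\mathbb EQ^2)^{1/2}.$$
Cauchy–Schwarz also gives $Q^2\le2\sum_{y\in G}\min\{p_S(y),p_{S'}(y)\}$. By (1), the success probability is at least $\mathbb EQ^2/4\ge\ell^2/4$. ∎

**Lemma 6.3.** $\lambda_n(T)\ge(1-\iota_n(T))^2$ and $\iota_{3n}(T)\le400\,(1-\lambda_n(T))$.

*Proof.* A constant algorithm shows that $\iota_n\le1$.

**First inequality:** Given an algorithm with output probabilities $p_S$, put $g_y(S)=\sqrt{p_S(y)}$. Fix an instance, and let $\bar p=\mathbb E\,p_S$. Write $I$ for the mutual information and $\beta$ for the error.

We have $\sum_y\sqrt{p(y)q(y)}\ge1-\frac12\mathrm{KL}(p\|q)$ for all distributions $p,q$, and $m_\theta(g_y)\le\sqrt{\bar p(y)}$. Therefore
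$$\Big(\sum_{y\in G}m_\theta(g_y)^2\Big)^{1/2}\ge\sum_{y\in G}\sqrt{\bar p(y)}\;m_\theta(g_y)\ge1-\tfrac I2-\beta.$$
The denominator in the definition of $\lambda_n$ equals $1$, so the inequality follows.

**Second inequality:** Let $g$ have ratio at least $1-\epsilon>0$ on every instance. Put $f(S)=g(S)/\|g(S)\|$, using a fixed nonnegative unit vector when $g(S)=0$. Evaluate $f$ on three blocks to get $f^1,f^2,f^3$, and set
$$u_y=f_y^1f_y^2+f_y^1f_y^3+f_y^2f_y^3,\qquad Z=\sum_yu_y.$$
The algorithm samples from $u/Z$ if $Z\ge\frac12$, and returns a fixed output otherwise.

Fix an instance and rescale $g$ so that $\mathbb E\|g\|^2=1$. Let $e$ be the unit vector proportional to $(\mathbf 1\{y\in G\}\,m_\theta(g_y))_y$. Then $\mathbb E\|g-e\|^2\le2\epsilon$. Since $\|f-e\|\le2\|g-e\|$, we get $\mathbb E\|f-e\|^2\le8\epsilon$.

If two of the $f^j$ are within $\frac12$ of $e$, then $Z\ge\frac12$. So $\gamma=\Pr[Z<\frac12]$ is at most $3(32\epsilon)^2$. The error is at most
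$$\gamma+6\sum_{y\notin G}(\mathbb Ef_y)^2\le\gamma+48\epsilon.$$

For the information, write $\mathrm{Ent}(V)=\mathbb E[V\ln(V/\mathbb EV)]$. This functional is subadditive, and $\mathbb EV\cdot\mathrm{Ent}(V)\le\mathrm{Var}\,V$. For independent copies $V,V'$, we have $\mathrm{Ent}(VV')=2\,\mathbb EV\cdot\mathrm{Ent}(V)$. Hence
$$\mathbb E\Big[Z\cdot\mathrm{KL}\Big(\frac uZ\,\Big\|\,\frac{\mathbb Eu}{\mathbb EZ}\Big)\Big]=\sum_y\mathrm{Ent}(u_y)-\mathrm{Ent}(Z)\le6\sum_y\mathrm{Var}f_y\le48\epsilon.$$
The indicator of $Z<\frac12$ has entropy at most $2\sqrt\gamma$. Conditioning on it bounds the mutual information by $2\sqrt\gamma+96\epsilon$. So error plus information is at most $3\sqrt\gamma+144\epsilon\le400\epsilon$. ∎

Combining Theorem 6.1 with Lemma 6.3 gives the following.

**Corollary 6.4.** For all tasks,
$$\tfrac14\prod_i(1-\iota_n(T_i))^4\le1-\rho_n(T_1\times\dots\times T_k)\le\exp\Big(-\tfrac1{400}\sum_i\iota_{3n}(T_i)\Big).$$

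## 7 Composition Lower Bound

We finish with a task on which coordination saves almost nothing over the union bound.

Let $1/\epsilon\ge100$ be an integer, and put $d=\epsilon^{-5}$. Let $X=Y=[d]\times\{0,1\}$. For $q\in[0,1]^d$, the distribution $D_q$ picks a uniform *column* $j$ and labels it with a Bernoulli($q_j$) bit. Column $j$ is *mixed* if $0<q_j<1$.

The task $U$ is to return a point of the support of $D_q$, whenever at most $2\epsilon d$ columns are mixed. Every other distribution on $X$ is also an instance, with all outputs correct.

**Theorem 7.1.** Let $n_0=\lceil d\ln(1/\epsilon)\rceil$. Then $\rho_{2n_0}(U)\le11\epsilon$. For all $k\le\epsilon^{-2}$ and $n_0\le n\le d/\epsilon$,
$$\rho_n(U^k)\ge\tfrac1{400}\min\{1,\ k\epsilon d/n\}.$$

*Proof.* **One copy:** For a block $S$ of $n_0$ examples, let $w_j(S)$ indicate whether $(j,1)$ occurs in $S$. Given two blocks, let $Z$ be the fraction of columns on which $w(S_1)$ and $w(S_2)$ differ. Use the shared randomness to pick a uniform $j\in[d]$ and a uniform $u\in[5\epsilon,6\epsilon]$. Return $(j,w_j(S_1))$ if $Z\le u$, and a fixed output otherwise.

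Changing one example changes $Z$ by at most $2/d$. By the Efron–Stein inequality, $\mathrm{Var}\,Z\le2n_0/d^2\le\epsilon^4$ under every distribution. So two runs take different branches with probability at most $2\epsilon$.

If $\mathbb EZ\le7\epsilon$, the two runs have different bits $w_j$ with probability $\mathbb EZ\le7\epsilon$. If $\mathbb EZ>7\epsilon$, a run takes the first branch with probability at most $\epsilon^2$. In both cases the runs disagree with probability at most $9\epsilon$.

Now suppose the distribution is $D_q$, with at most $2\epsilon d$ mixed columns. A block misses a given column with probability at most $\epsilon$. Hence $\mathbb EZ\le4\epsilon$, and the second branch has probability at most $\epsilon^2$. The first branch errs only if $S_1$ misses column $j$. So the failure is at most $11\epsilon$.

**The prior:** Draw the $q_j$ independently. With probability $1-\epsilon$, let $q_j$ be a uniform bit. Otherwise let $q_j=\sin^2\varphi$, with $\varphi$ uniform in $[0,\pi/2]$. Put $v=n/d$. We will show that the pairs $(D_q,\mathrm{supp}\,D_q)$ satisfy (7) with $\lambda=1-\epsilon/(150v)$. By symmetry it suffices to treat $y=(j,1)$, which is correct exactly when $q_j>0$.

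**One column:** Let $t\le t_0=\lceil6v\rceil$, and let $h$ be a function of $t$ flips of a coin with bias $\sin^2\varphi$. Write $m(\varphi)$ and $s(\varphi)$ for its mean and standard deviation. Let $V$ be the average of $s(\varphi)^2$ over uniform $\varphi$.

As in the coin lower bound of [ILPS22], we bound the derivative of the mean. The flips have Fisher information $4t$ about $\varphi$, so Cauchy–Schwarz gives $|m'(\varphi)|\le2\sqrt t\,s(\varphi)$. Integrating, we get $|m(\varphi)-m(0)|\le\pi\sqrt{t_0V}$ for all $\varphi$. Thus, under the prior on $q_j$,
$$P:=\mathbb E\big[\mathbf 1\{q_j>0\}\,m^2\big]\le2m(0)^2+20t_0V,\qquad\mathbb Eh^2-P\ge\tfrac14m(0)^2+\epsilon V.$$
It follows that $P\le(20t_0/\epsilon)(\mathbb Eh^2-P)$. So $P\le\lambda_0\,\mathbb Eh^2$, where $\lambda_0=1-\epsilon/(21t_0)$.

**All columns:** Now let $h$ be a function of the whole sample, and let $t$ count the examples in column $j$. Write $h=h_1+h_2$ with $h_1=h\,\mathbf 1\{t\le t_0\}$. Let $K_y$ be the operator from Lemma 6.2.

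Condition on the columns of all examples and on the labels outside column $j$. This information is independent of $q_j$. Jensen's inequality and the one-column bound give $\|K_yh_1\|^2\le\lambda_0\|h_1\|^2$.

A Chernoff bound gives $\Pr[t>t_0]\le2^{-t_0}\le\epsilon^4$ for every $q$. So $\|K_yh_2\|^2\le\epsilon^4\|h_2\|^2$ by Cauchy–Schwarz. Since $h_1$ and $h_2$ are orthogonal,
$$\|K_yh\|^2\le(\lambda_0+\epsilon^4)\|h\|^2\le\Big(1-\frac\epsilon{150v}\Big)\|h\|^2.$$
The last step uses $t_0\le7v$ and $\epsilon/v\ge\epsilon^2$. This proves (7).

**Many copies:** A draw from the prior has more than $2\epsilon d$ mixed columns with probability at most $e^{-\epsilon d/3}$. Otherwise it is an instance of $U$. By Lemma 6.2,
$$\rho_n(U^k)\ge1-e^{-k\epsilon/(150v)}-ke^{-\epsilon d/3}\ge\tfrac1{300}\min\{1,k\epsilon/v\}-\epsilon^{-2}e^{-\epsilon^{-4}/3}.$$
The minimum is at least $\epsilon^2$, so the claimed bound follows. ∎

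The gap is polynomial in terms of sample complexity too. Fix $\rho<1/400$, let $\epsilon\to0$, and take $k=\lfloor(\rho/(11\epsilon))^2\rfloor$. Then
$$N(U,\rho/\sqrt k)=O(d\log k),\qquad N(U^k,\rho)\ge k\epsilon d=\Omega(d\sqrt k).$$
So Corollary 5.3 fails without boundedness.

## References

[AAC+25] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.

[BBE+26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.

[BH97] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Annals of Probability* 25, 1997.

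[BHH+08] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, D. Steurer. Rounding parallel repetitions of unique games. FOCS 2008.

[Bob97] S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25, 1997.

[DGK+25] I. Diakonikolas, J. Gao, D. Kane, S. Liu, C. Ye. Replicable distribution testing. arXiv:2507.02814, 2025.

[DPI26] Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.

[HIK+24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS 2024.

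[Hol09] T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing* 5, 2009.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[KORW12] G. Kindler, A. Rao, R. O'Donnell, A. Wigderson. Spherical cubes: Optimal foams from computational hardness amplification. *Communications of the ACM* 55, 2012.

[KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49, 2002.

[KVYZ23] A. Karbasi, G. Velegkas, L. Yang, F. Zhou. Replicability in reinforcement learning. NeurIPS 2023.

[Raz11] R. Raz. A counterexample to strong parallel repetition. *SIAM Journal on Computing* 40, 2011.

## A Variants of the Model

**Answering tasks one at a time.** Call an algorithm for a product *online* if its $i$th answer depends only on $r$ and $S_1,\dots,S_i$. Online algorithms gain nothing from coordination.

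**Proposition A.1.** The least failure of an online $n$-sample algorithm for $T_1\times\dots\times T_k$ is exactly $1-\prod_i(1-\rho_n(T_i))$.

*Proof.* Running optimal algorithms with independent random strings achieves this value.

For the converse, let $A$ be a deterministic algorithm for $T_i$, and put $q_A(y)=\mathbf 1\{y\in G\}\Pr_S[A(S)=y]$. Its success probability on an instance is $\|q_A\|^2$. No mixture of deterministic algorithms has success above $1-\rho_n(T_i)$ on every instance. So Lemma 2.2 gives a prior $\pi_i$ with $\mathbb E_{\pi_i}\|q_A\|^2\le1-\rho_n(T_i)$ for all $A$.

Draw the instances independently from these priors. Condition on $r$, and on the instances and both runs' samples for the first $i-1$ tasks. The two runs now apply fixed maps $A$ and $A'$ to their $i$th samples. They agree on a correct answer with probability $\mathbb E_{\pi_i}\langle q_A,q_{A'}\rangle$. By Cauchy–Schwarz, this is at most $1-\rho_n(T_i)$. Multiply over $i$. ∎

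For coins, this gives the quadratic dependence on $k$ found in [BBE+26].

**Weighting errors differently.** For $w\in(0,1]$, one may define failure as
$$\Pr[\text{the runs differ}]+w\cdot\Pr[\text{the runs agree on a wrong output}].$$
Theorem 1.3 holds with the same constants after three changes. Use $J_a=\sqrt{w^2m^2+s^2}$ for wrong outputs, restrict levels to $[0,w]$, and replace $\frac12$ by $w/2$ in the definition of $\Lambda_n$.

The proofs change only as follows. A constant algorithm has failure at most $w$, and $\Phi\le w$. The last term of (2) is multiplied by $w$, as is the mass of wrong outputs in the proof of Lemma 2.3. The correctness step of Theorem 3.1 gives $m_i(Y_i\setminus G_i)\le2c_i/w$. The second case of (5) has $w^2m^2$ in place of $m^2$.
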